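# Quadratic quantum advantage in learning from single-qubit experiments with classical inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many runs a quantum memory can save when an experiment takes a classical input and returns a fixed number of qubits. For average squared prediction error $\epsilon$, Huang, Kueng and Preskill showed that a quantum machine learning (ML) model with $N$ runs is matched, up to a constant factor in the error, by a classical model with $O(N/\epsilon)$ runs. They left open whether this is tight when the classical model may perform arbitrary measurements. We prove that, for large $N$ and small $\epsilon$, the largest classical cost is $\Theta(\min\{N/\epsilon,N^2\})$. The lower bound holds for single-qubit outputs and against all adaptive measurements, while the quantum model stores only $O(\log N)$ qubits. For worst-case error below one, the largest cost is $\Theta(N^2)$. If the quantum model selects its inputs in advance, the average-case bound improves to $O(N\epsilon^{-1/3}+\epsilon^{-1})$. For small $\epsilon$ and $N\ge1/\epsilon$, this is optimal up to a factor $\log^{1/3}(1/\epsilon)$.

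## I. Introduction

The best known advantages of quantum learners come from two sources: queries made in superposition, and joint measurements on states of large dimension [1–4]. Many experiments offer neither. Their settings are classical, and each run produces a small system such as one spin. It is natural to ask what a quantum memory is worth for such experiments.

We work in the framework of Huang, Kueng and Preskill [1], where the goal is to predict
$$f(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big)$$
for a known observable $O$ and an unknown process $\mathcal E$ with $m$ output qubits. Their Theorem 1 converts a quantum model with $N$ runs and average-case error $\epsilon$ into a classical model with $O(mN/\epsilon)$ runs and error $O(\epsilon)$. They show that this is tight for classical models that only measure $O$, and leave arbitrary measurements open [1, Appendix D]. Their example writes the answer on spare output qubits, so an unrestricted classical model solves it in one run.

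Our first result settles this question. For small $\epsilon$ and $N\ge m/\epsilon$, the bound is tight against all classical models, even if the input is classical and $m=1$. At fixed $m$, the advantage grows like $1/\epsilon$ until the separation is quadratic, and then stops. The same construction gives the optimal, quadratic separation for worst-case error.

The quantum model in these examples uses earlier outcomes to choose later inputs. Our second result treats models that receive a fixed quantum training set, as in supervised learning. For classical inputs, fixed $m$ and $N\ge1/\epsilon$, the factor $1/\epsilon$ of [1] then improves to $\epsilon^{-1/3}$, and the exponent $1/3$ is optimal.

## II. Machine learning settings

Every experiment in this paper has *classical inputs*:
$$\mathcal E(\omega)=\sum_{x\in\{0,1\}^n}\langle x|\omega|x\rangle\,\rho_x ,$$
where each $\rho_x$ has dimension $d=2^m$. Thus $f(x)=\operatorname{tr}(O\rho_x)$, with $\|O\|\le1$. A learning problem specifies $O$, a set $\mathcal F$ of possible experiments, and an input distribution $\mathcal D$. We count runs and disregard computation time.

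*Classical ML.* In each run the model chooses an input $x$ and an arbitrary POVM, measures $\rho_x$, and records the outcome. Both choices may depend on all earlier outcomes.

*Quantum ML.* The model interleaves $N$ uses of $\mathcal E$ with arbitrary quantum operations. As in [1], its prediction phase is one measurement whose outcome is a function $h$.

*Passive quantum ML.* The model chooses $x_1,\dots,x_N$ in advance, possibly at random, and measures $\rho_{x_1}\otimes\cdots\otimes\rho_{x_N}$ jointly.

The average-case error of $h$ is $\|h-f\|^2=\mathbb E_{x\sim\mathcal D}|h(x)-f(x)|^2$. Its worst-case error is $\max_x|h(x)-f(x)|^2$. A model *achieves* an error if it does so with probability at least $2/3$ for every experiment in $\mathcal F$.

## III. Average-case prediction error

**Theorem 1.**

(a) *Fix $m$. If a quantum model achieves average-case error $\epsilon\in(0,1]$ with $N$ runs, then a classical model achieves error $O(\epsilon)$ with $O(\min\{N/\epsilon,N^2\})$ runs.*

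(b) *Fix $K\ge1$. For all sufficiently large $N$ and sufficiently small $\epsilon>0$, there is a problem with $m=1$ and $n=O(\log^2N)$ with the following properties. A quantum model with $N$ runs and $O(\log N)$ qubits of quantum memory achieves error zero. Every classical model that achieves error $K\epsilon$ needs $\Omega(\min\{N/\epsilon,N^2\})$ runs.*

*Proof sketch.* The bound $N/\epsilon$ in (a) is from [1], and the bound $N^2$ comes from unbiased tomography of each output.

For (b), we encode $L$ signs in $L$ qubits, each tilted by an angle of order $L^{-1/2}$. A quantum memory can sample from the Fourier spectrum of the signs in $O(L)$ runs. We design a test, called a lock, which such samples pass. A classical model is unlikely to pass it without spending $\Omega(L^2)$ runs.

A single lock could be defeated by guessing repeatedly. We therefore place smaller locks behind every guess and put the secret at the leaves of the resulting tree. Each added level multiplies the quantum cost by 4 and the classical cost by 16. Full proofs are in Appendices B and C. ∎

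The construction extends to larger outputs and answers the question of [1].

**Corollary 1.** *Fix $K\ge1$. For every $m$, sufficiently small $\epsilon>0$ and $N\ge m/\epsilon$, there is a problem with $m$ output qubits on which a quantum model achieves error zero with $N$ runs, while classical models need $\Omega(mN/\epsilon)$ runs to achieve average-case error $K\epsilon$.*

Passive models have a much smaller advantage.

**Theorem 2.**

(a) *Fix $m$. If a passive quantum model achieves average-case error $\epsilon\in(0,1]$ with $N$ runs, then a classical model achieves error $O(\epsilon)$ with $O(N\epsilon^{-1/3}+\epsilon^{-1})$ runs.*

(b) *Fix $K\ge1$. For all sufficiently small $\epsilon>0$ and all $N\ge1/\epsilon$, there is a problem with $m=1$ with the following properties. A passive quantum model achieves error $\epsilon$ from $N$ inputs drawn independently from $\mathcal D$. Every classical model that achieves error $K\epsilon$ needs $\Omega\big(N(\epsilon\log(1/\epsilon))^{-1/3}\big)$ runs.*

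*Proof sketch.* The classical model repeats each training input $O(1/a)$ times, for a parameter $a$. It uses the resulting estimates to discard candidate functions. The packing number of the survivors is controlled by $\operatorname{tr}\tau^2$, where $\tau$ is a product of $O(N)$ operators, each with one eigenvalue equal to 1 and the others of order $a$. So only $O(1+Na^2)$ bits remain unknown. Least squares finds them at a cost of $O(1/\epsilon)$ runs per bit, and $a=\epsilon^{1/3}$ balances the two stages.

For (b), we hide each of many bits in its own instance of the Forrelation problem. Full proofs are in Appendices B and D. ∎

## IV. Worst-case prediction error

For worst-case error, [1] proves an advantage exponential in $m$. The next theorem determines how much remains at fixed $m$.

**Theorem 3.**

(a) *Fix $m$. A worst-case error achieved by a quantum model with $N$ runs is achieved by a classical model with $O(N^2)$ runs.*

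(b) *For all sufficiently large $N$, there is a problem with $m=1$ and $n=O(\log^2N)$ on which a quantum model with $N$ runs and $O(\log N)$ qubits of quantum memory achieves error zero. Classical models need $\Omega(N^2)$ runs to achieve any worst-case error below one.*

The table summarizes the largest classical cost at fixed $m$, for large $N$ and small $\epsilon$.

| Quantum model | Error | Upper bound | Lower bound |
|---|---|---|---|
| General | average-case | $O(\min\{N/\epsilon,N^2\})$ | $\Omega(\min\{N/\epsilon,N^2\})$ |
| Passive, $N\ge1/\epsilon$ | average-case | $O(N\epsilon^{-1/3})$ | $\Omega(N(\epsilon\log\frac1\epsilon)^{-1/3})$ |
| General | worst-case, below 1 | $O(N^2)$ | $\Omega(N^2)$ |

## V. Conclusion and outlook

A quantum memory can give a quadratic advantage without superposition queries or large output systems. For average-case prediction with $N\ge1/\epsilon$, the size of the advantage depends on whether the memory can steer the experiment. The largest saving is a factor of order $\epsilon^{-1}$ with feedback and about $\epsilon^{-1/3}$ without it.

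Our examples are stylized and noiseless, and their constants are large. It would be interesting to find natural experiments with the same behavior, and to decide whether the logarithm in Theorem 2(b) can be removed.

## References

1. H.-Y. Huang, R. Kueng, J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, arXiv:2101.02464.
2. S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.
3. S. Chen, W. Gong, Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.
4. S. Arunachalam, A. S. Gilani, N. S. Mande, *Optimal quantum-classical separations for exact learning*, arXiv:2609.38073.
5. R. Gill, S. Massar, *State estimation for large ensembles*, Phys. Rev. A 61, 042312 (2000).
6. I. Kannan et al., *Exponential quantum advantage for learning signals with a single qubit*, arXiv:2608.13521.
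7. M. Fanizza, Y. Quek, M. Rosati, *Learning quantum processes without input control*, PRX Quantum 5, 020367 (2024).
8. C. Bennett et al., *Quantum nonlocality without entanglement*, Phys. Rev. A 59, 1070 (1999).
9. M.-S. Li, Y.-L. Wang, Z.-J. Zheng, *Power and limits of collective local measurements in multicopy state discrimination*, arXiv:2609.07233.
10. M. Tsang, *Quantum nonlocality in weak-thermal-light interferometry*, Phys. Rev. Lett. 107, 270402 (2011).
11. E. Khabiboulline, J. Borregaard, K. De Greve, M. Lukin, *Quantum-assisted telescope arrays*, arXiv:1809.03396.
12. S. Aaronson, A. Ambainis, *Forrelation: a problem that optimally separates quantum from classical computing*, STOC 2015.
13. S. Aaronson, L. Chen, *Complexity-theoretic foundations of quantum supremacy experiments*, CCC 2017.
14. S. Ben-David, E. Blais, *A tight composition theorem for the randomized query complexity of partial functions*, FOCS 2020.
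15. R. Raz, A. Tal, *Oracle separation of BQP and PH*, STOC 2019.
16. N. Bansal, M. Sinha, *k-Forrelation optimally separates quantum and classical query complexity*, STOC 2021.
17. U. Girish, A. Tal, K. Wu, *Fourier growth of parity decision trees*, CCC 2021.
18. S. Chen, B. Huang, J. Li, A. Liu, M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS 2023.
19. S. Flammia, R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum 8, 1381 (2024).
20. D. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3, 100 (1975).

# Appendix

**Roadmap.** Appendix A discusses earlier work. Appendix B proves part (a) of all three theorems. Appendix C proves Theorem 1(b), Corollary 1 and Theorem 3(b). Appendix D proves Theorem 2(b).

## A. Related works

*Advantages of quantum memory.* The separations for learning states in [1–3] grow with the dimension, and those in [4] use superposition queries. For asymptotic estimation of one state of fixed dimension, joint measurements improve constants [5]. In [6], the single qubit is an ancilla attached to a bosonic sensor, whereas here it is the entire output. Learning from a fixed quantum training set is studied in [7]. To our knowledge, neither the quadratic separation nor the cube-root bound has appeared before.

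*Local discrimination.* Product states can be harder to distinguish locally than globally [8]. Ref. [9] proves growing copy requirements for local discrimination of entangled bases. Our examples use only products of pure qubit states.

*Interferometry.* Joint measurements are known to help with weak thermal light [10]. Our quantum subroutine stores one delocalized excitation in a logarithmic memory and Fourier transforms it. This idea is taken from quantum-assisted telescopy [11].

*Query complexity.* Our locks are inspired by the hardness of Fourier sampling [12, 13], and our weakly tilted qubits resemble the noisy queries of [14]. Appendix D adapts Forrelation [12]. It uses the Gaussian approach of [15], interpolation as in [16], and a martingale bound in the spirit of [17].

*Tomography.* Lemma 1 follows the strategy of [18, 19], which repeatedly measure in an estimated eigenbasis. We include a proof because we need an unbiased estimate and a moment bound without logarithmic factors.

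## B. Upper bounds for classical machine learning models

Below, $B$ ranges over Hermitian operators, and scalars stand for multiples of the identity. We write $\hat\rho_\pm$ for the positive and negative parts of $\hat\rho$.

### 1. Unbiased adaptive tomography

Fix $a\in(0,1]$. For a Hermitian estimate $\hat\rho$ of a state $\rho$, put $\Delta=\hat\rho-\rho$ and
$$Z^2=\max_{B\ne0}\frac{(\operatorname{tr}B\Delta)^2}{a\operatorname{tr}((\rho+a)B^2)},\qquad s=a(1+Z^2).$$
Taking $B=|u\rangle\langle u|$ for a unit vector $u$, the AM–GM inequality gives $|\langle u|\Delta|u\rangle|\le\frac12(\langle u|\rho|u\rangle+s)$. Hence
$$\tfrac12(\rho-s)\le\hat\rho\le\tfrac12(3\rho+s).\tag{1}$$

**Lemma 1.** *Adaptive single-copy measurements on $O(d^4/a)$ copies of $\rho$ yield a Hermitian $\hat\rho$ with $\operatorname{tr}\hat\rho=1$, $\mathbb E\hat\rho=\rho$ and $\mathbb EZ^4\le10^{-4}$.*

*Proof.* Fix a basis, and let $D$ be the diagonal part of $\rho$ in that basis. One round uses at most $d^2$ copies. It measures one copy in the basis, with outcome $i$. For each $j<l$ it measures, on separate copies, the Pauli operators $X_{jl}$ and $Y_{jl}$ supported on $\operatorname{span}\{|j\rangle,|l\rangle\}$, with outcomes $\xi_{jl},\zeta_{jl}\in\{0,\pm1\}$. Put
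$$R=|i\rangle\langle i|+\tfrac12\sum_{j<l}(\xi_{jl}X_{jl}+\zeta_{jl}Y_{jl}).$$
Then $\operatorname{tr}R=1$, $\mathbb ER=\rho$, and $|\operatorname{tr}B(R-\rho)|\le2d\|B\|_F$. The variance of $\operatorname{tr}BR$ is at most
$$\sum_j\rho_{jj}B_{jj}^2+\sum_{j<l}(\rho_{jj}+\rho_{ll})|B_{jl}|^2=\operatorname{tr}DB^2.$$

Let $\hat\rho$ be the mean of $k=\lceil2000d^2/a\rceil$ rounds. A mean of $k$ independent centered variables, each with variance $\sigma^2$ and bounded by $\beta$, has fourth moment at most $3\sigma^4/k^2+\beta^2\sigma^2/k^3$. Therefore
$$\big(\mathbb E(\operatorname{tr}B\Delta)^4\big)^{1/2}\le\tfrac2k\operatorname{tr}\big((D+d^2/k)B^2\big).\tag{2}$$

We choose the basis recursively. If $a>1/2$, use any basis and set $Z'=0$. Otherwise, first run the procedure with parameter $2a$, obtaining $\hat\rho'$ with error variables $Z',s'$, and use an eigenbasis of $\hat\rho'$. By (1), $\rho\le2\hat\rho'+s'$. Taking diagonal parts and applying (1) again gives $D\le2\hat\rho'+s'\le3\rho+2s'$. In both cases,
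$$D+d^2/k\le5(1+Z'^2)(\rho+a).$$

Let $B_1,\dots,B_{d^2}$ be orthonormal for the form $\operatorname{tr}((\rho+a)B^2)$, so that $Z^2=a^{-1}\sum_\ell(\operatorname{tr}B_\ell\Delta)^2$. Apply (2) conditionally on $\hat\rho'$. Minkowski's inequality and induction give
$$(\mathbb EZ^4)^{1/2}\le\frac{10d^2}{ka}\Big(1+(\mathbb EZ'^4)^{1/2}\Big)\le10^{-2}.$$
The costs of the stages form a geometric series. ∎

### 2. Simulating a general quantum model

**Proposition 1.** *For $\delta\in(0,1)$, the output distribution of a quantum model with $N$ runs can be reproduced within total variation distance $\delta$ by a classical model with $O(d^5N^2/\delta)$ runs.*

*Proof.* The classical model keeps a description of the quantum model's state. At each use of $\mathcal E$, it samples the measurement of the input register and obtains some $x$. It applies Lemma 1 to fresh copies of $\rho_x$ and inserts the state $\omega=\hat\rho_+/\operatorname{tr}\hat\rho_+$. This exactly simulates the quantum model on the experiment $x\mapsto\mathbb E\omega$.

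By (1), $\|\omega-\hat\rho\|_1\le2\operatorname{tr}\hat\rho_-\le ds$. Unbiasedness then gives $\|\mathbb E\omega-\rho_x\|_1\le2da$. So the two channels are within $2da$ in diamond norm, and the output distributions are within $Nda$. Take $a=\delta/(Nd)$. ∎

*Proof of Theorems 1(a) and 3(a).* Repeat the quantum model a constant number of times, so that more than half of its outputs are accurate except with probability $10^{-4}$. For worst-case error, take the pointwise median. For average-case error, select an output within distance $2\sqrt\epsilon$ of more than half of the outputs. It lies within $3\sqrt\epsilon$ of $f$. Now apply Proposition 1 with $\delta=0.1$. The alternative bound $O(N/\epsilon)$ is [1, Theorem 1]. ∎

### 3. A score for observables on the training set

For positive definite $\omega$, let $\operatorname{Var}_\omega(B)=\min_{c\in\mathbb R}\operatorname{tr}(\omega(B-c)^2)$. This is a positive semidefinite quadratic form in $B$, monotone and homogeneous in $\omega$. From the estimate of Lemma 1, the classical model can compute the form
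$$M(B)=(\operatorname{tr}\hat\rho B)^2+a\operatorname{Var}_{\hat\rho_++a}(B).$$
The second term keeps $M(B)$ from being accidentally small.

**Lemma 2.** *For every $B$, with the convention $1/0=\infty$,*
$$\mathbb EM(B)\le(\operatorname{tr}\rho B)^2+4a\operatorname{Var}_{\rho+a}(B),\qquad \mathbb E\big[M(B)^{-1/2}\big]\le|\operatorname{tr}\rho B|^{-1}.$$

*Proof.* Put $Y=\operatorname{tr}B\Delta$, $v=a\operatorname{Var}_{\rho+a}(B)$ and $V=a\operatorname{Var}_{\hat\rho_++a}(B)$. We have $\mathbb EY=0$, and $Y^2\le Z^2v$ because $\operatorname{tr}\Delta=0$. By (1), $\rho\le2\hat\rho_++s$ and $\hat\rho_+\le\frac32\rho+s$. Hence
$$\frac v{2+Z^2}\le V\le(2+Z^2)v.$$
The first claim follows from $\mathbb EZ^2\le0.01$.

For the second claim, scale $B$ so that $\operatorname{tr}\rho B=1$. Then $M=(1+Y)^2+V$. If $v=0$, then $M=1$. If $v\ge3$, then $\mathbb EM^{-1/2}\le\mathbb E\sqrt{(2+Z^2)/v}\le1$. For $0<v<3$ we use three pointwise estimates.

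- Cauchy–Schwarz gives $1\le M(1+Y^2/V)\le M(1+Z^2)^2$. So if $|Y|>1/2$, then $M^{-1/2}\le1+Z^2\le1-Y+2Y^2+4Z^2Y^2$.
- If $|Y|\le1/2$, then $M^{-1/2}\le(1+Y)^{-1}\le1-Y+2Y^2$.
- On the event $G=\{Z^2\le1/12\}$, we have $|Y|\le1/2$ and $V\ge v/3$. The mean value theorem gives $(1+Y)^{-1}-M^{-1/2}\ge\frac v6(13/4)^{-3/2}\ge v/36$.

Together these yield
$$M^{-1/2}\le1-Y+v\big(2Z^2+4Z^4-\mathbf 1_G/36\big).$$
Since $\Pr[G]\ge0.88$, the expectation is at most $1+v(0.0204-0.88/36)\le1$. ∎

Now apply Lemma 1 independently to states $\rho_1,\dots,\rho_N$. The Hermitian operators on the joint system form the real tensor product of the local spaces of Hermitian operators. So $\mathbf M=\bigotimes_iM_i$ is a positive semidefinite quadratic form on them. Write $\boldsymbol\rho=\bigotimes_i\rho_i$ and $\Lambda=340d^2a^2N$.

**Lemma 3.**

(i) *For Hermitian $A$, we have $\mathbb E[\mathbf M(A)^{-1/2}]\le|\operatorname{tr}\boldsymbol\rho A|^{-1}$.*

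(ii) *For Hermitian $A_j$ with $\sum_jA_j^2\le I$, we have $\mathbb E\sum_j\mathbf M(A_j)\le e^\Lambda$.*

*Proof.* (i) We replace the forms $M_i$ one at a time by $P_i(B)=(\operatorname{tr}\rho_iB)^2$. Condition on the product $G$ of the other factors, and write $G=\sum_jg_j^2$ with real linear functionals $g_j$. Put $B_j=(\mathrm{id}\otimes g_j)(A)$. After an orthogonal recombination of the $g_j$, we may assume $\operatorname{tr}\rho_iB_j=0$ for $j>1$. Then
$$(M_i\otimes G)(A)=\sum_jM_i(B_j)\ge M_i(B_1),\qquad(P_i\otimes G)(A)=P_i(B_1).$$
By Lemma 2, no replacement decreases the expected inverse square root. After all replacements, the form equals $(\operatorname{tr}\boldsymbol\rho A)^2$.

(ii) Consider one factor. Let $\Pi$ project onto a purification of $\rho$ in $\mathbb C^d\otimes\mathbb C^d$, and let $\tilde B=B\otimes I$. Put
$$c=\operatorname{tr}\rho B,\qquad w=\|\Pi^\perp\tilde B\Pi\|_F^2=\operatorname{tr}\rho(B-c)^2,\qquad z=\|\Pi^\perp\tilde B\Pi^\perp\|_F^2.$$
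Then $\operatorname{tr}(B-c)^2\le4d\operatorname{tr}B^2=4(c^2+2w+z)$. For $\tau=\Pi+18a\Pi^\perp$, we have $\operatorname{tr}(\tau\tilde B\tau\tilde B)=c^2+36aw+324a^2z$. Lemma 2 therefore gives
$$\mathbb EM(B)\le c^2+4aw+16a^2(c^2+2w+z)\le(1+16a^2)\operatorname{tr}(\tau\tilde B\tau\tilde B).$$

The $M_i$ are independent, and tensor products preserve inequalities between positive semidefinite forms. With $\boldsymbol\tau=\bigotimes_i\tau_i$, Cauchy–Schwarz gives
$$\mathbb E\mathbf M(A_j)\le(1+16a^2)^N\operatorname{tr}(\boldsymbol\tau\tilde A_j\boldsymbol\tau\tilde A_j)\le(1+16a^2)^N\operatorname{tr}(\boldsymbol\tau^2\tilde A_j^2).$$
Sum over $j$ and use $\operatorname{tr}\boldsymbol\tau^2\le(1+324d^2a^2)^N$. ∎

### 4. Proof of Theorem 2(a)

We use [1, Proposition 1] in the following form. Suppose $f$ lies in a known class of target functions whose largest subset with pairwise distances above $2r$ has $J$ elements. Then a classical model finds $h$ with $\|h-f\|^2<12r^2$, with probability at least $1-\delta$, from $\lceil38\log(4J/\delta)/r^2\rceil$ runs.

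*Collecting data.* Amplify the quantum model as in Section B.2. Clip its output to $[-1,1]$ and round it to a finite grid. The model is still passive, and it satisfies $\|h-f\|\le r:=4\sqrt\epsilon$ except with probability $10^{-4}$. Its number of runs has grown by a constant factor, and we continue to call it $N$.

The classical model draws the same list of inputs and computes the associated POVM $\{E_h\}$. By Markov's inequality, with probability at least $0.99$ the list has conditional success probability at least $0.99$. Assume this. The model then builds $\mathbf M$ using $O(d^4N/a)$ runs.

*Scoring candidates.* Put $\lambda=\Lambda+5$. The Gaussian kernel is positive semidefinite, so there are unit vectors $\phi(g)$ in a real Hilbert space with
$$\langle\phi(g),\phi(h)\rangle=\exp(-\lambda\|g-h\|^2/r^2).$$
Define $A(w)=\sum_h\langle w,\phi(h)\rangle E_h$. Define a finite-rank positive operator $\Sigma$ by $\langle w,\Sigma w\rangle=\mathbf M(A(w))$.

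The Kadison–Schwarz inequality gives $A(w)^2\le\sum_h\langle w,\phi(h)\rangle^2E_h$. So $\sum_jA(e_j)^2\le I$ for an orthonormal basis $\{e_j\}$ of the span of the $\phi(h)$. By Lemma 3(ii), $\operatorname{tr}\Sigma\le20e^\Lambda$ with probability at least $0.95$. The model aborts otherwise.

Say that a target function $g$ of the problem *survives* if
$$\langle\phi(g),\Sigma\phi(g)\rangle\ge\theta:=e^{-2\lambda}/500.$$
The true function satisfies $\operatorname{tr}\boldsymbol\rho A(\phi(f))\ge0.99e^{-\lambda}$. By Lemma 3(i), it fails to survive with probability at most $\sqrt\theta\,e^\lambda/0.99<0.05$.

*Counting survivors.* Take $J$ survivors with pairwise distances above $2r$. The Gram matrix of their vectors has norm at most $1+Je^{-4\lambda}$. Summing their scores gives
$$J\theta\le20e^\Lambda(1+Je^{-4\lambda})\le20e^\Lambda+J\theta/2,$$
where we used $2\cdot10^4e^{-10}<1$. Hence $\log J=O(1+\Lambda)$.

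Apply the cited proposition to the survivors, with fresh runs and $\delta=0.1$. The error is below $192\epsilon$ with probability at least $0.79$. The total number of runs is
$$O\Big(\frac{d^4N}a+\frac{1+d^2a^2N}\epsilon\Big).$$
Choosing $a=\epsilon^{1/3}$ completes the proof. ∎

## C. Examples saturating the quadratic bound

### 1. Probes and targets

Both constructions use $O=\sigma_y$. A *probe* with parameter $L$, for a sign $z\in\{\pm1\}$, is an input whose output is
$$\sqrt{1-1/L}\,|0\rangle+zL^{-1/2}|1\rangle.$$
A *target* for a sign $b$ is an input whose output is the pure state
$$\tfrac12\big(I+\gamma b\,\sigma_y+\sqrt{1-\gamma^2}\,\sigma_z\big),\qquad\gamma^2=40K\epsilon\le1.$$
Unused inputs return $|0\rangle$. Thus $f=\gamma b$ on a target, and $f=0$ on every input whose output has real amplitudes. The two possible outputs have infidelity $1-|\langle\psi_+|\psi_-\rangle|^2\le4/L$ for a probe, and infidelity $\gamma^2$ for a target.

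The *transcript* of a classical model consists of its random seed and its outcomes.

**Lemma 4.** *Suppose an experiment is determined by independent random signs, and each output is either fixed or a pure state determined by one sign. Given the transcript, the signs remain independent, and their posterior means $\mu_j$ are martingales. A run changes only the mean of the sign involved. If its two possible outputs have infidelity $\delta$, the conditional expected squared change is at most $\delta$.*

*Proof.* The likelihood of a transcript is a product of factors that each involve at most one sign. This gives independence and shows that only one mean changes. Posterior means are always martingales.

Let a run have outcome distributions $p_\pm$ and update $\mu$ to $\mu'$. Bayes' rule and monotonicity of fidelity give
$$\mathbb E\sqrt{1-\mu'^2}=\sqrt{1-\mu^2}\sum_o\sqrt{p_+(o)p_-(o)}\ge\sqrt{(1-\mu^2)(1-\delta)},$$
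with an integral in place of the sum for continuous outcomes. By Jensen's inequality, $\mathbb E(\mu'-\mu)^2=\mathbb E\mu'^2-\mu^2\le\delta$. ∎

**Lemma 5.** *Consider a random experiment with targets for $b_1,\dots,b_S$, each of $\mathcal D$-mass at least $1/(2S)$. Suppose it belongs to $\mathcal F$ with probability at least $0.99$. A model that achieves average-case error $K\epsilon$ on $\mathcal F$ yields signs $\hat b_i$ with $\frac1S\sum_i\mathbb E\,b_i\hat b_i\ge\frac14$.*

*Proof.* Let $\hat b_i$ be the sign of the prediction at target $i$. Each wrong sign contributes at least $\gamma^2/(2S)$ to the error. So with probability at least $0.66$, at most $S/20$ signs are wrong. Finally, $0.66\cdot0.9-0.34>1/4$. ∎

### 2. Locks

Let $L$ be a power of two, and index $z\in\{\pm1\}^L$ by bit strings. Put $\hat z(y)=L^{-1/2}\sum_j(-1)^{y\cdot j}z_j$.

A *lock of length $L$* consists of $t=3000$ strings $z^1,\dots,z^t\in\{\pm1\}^L$, with a probe of parameter $L$ for every sign. A *key* is a tuple of indices $(y_1,\dots,y_t)$. The score of string $i$ is $-\cos(2\hat z^i(y_i))$. The key *opens* the lock if the average score is at least $0.3$.

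**Lemma 6.** *There is a power of two $L_0\ge4$ such that the following hold for $L\ge L_0$.*

(i) *With $10tL$ runs and $O(\log L)$ qubits, a quantum model produces a key that opens a uniformly random lock with probability at least $0.999$.*

(ii) *If the signs are independent and their squared means sum to at most $L/4$, then each fixed key opens the lock with probability at most $0.001$.*

*Proof.* (i) For one string $z$, start an $(L+1)$-level register in a state $|\mathrm{vac}\rangle$. For each $j$, run probe $j$, exchange $|\mathrm{vac}\rangle|1\rangle$ with $|j\rangle|0\rangle$, and measure the qubit. At the end, test whether the register is in $|\mathrm{vac}\rangle$. The attempt succeeds if all qubit outcomes are 0 and the test is negative.

The unnormalized state upon success is
$$(1-1/L)^{(L-1)/2}L^{-1/2}\sum_jz_j|j\rangle.$$
So success has probability at least $1/e$, independently of $z$. A Hadamard transform and a measurement then return $y$ with probability $\hat z(y)^2/L$.

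For uniform $z$, we have $\mathbb E\cos(\theta\hat z(y))=\cos^L(\theta/\sqrt L)$ for every $y$. Differentiating twice at $\theta=2$ shows that the mean score upon success is
$$(L-1)\cos^{L-2}\!\big(2/\sqrt L\big)\sin^2\!\big(2/\sqrt L\big)-\cos^L\!\big(2/\sqrt L\big).$$
This tends to $3e^{-2}>0.4$ as $L\to\infty$.

Allow ten attempts, and return $y=0$ if all fail. This has probability below $0.011$, so the mean score is at least $0.38$ for large $L$. The $t$ scores are independent. By Hoeffding's inequality, the key fails with probability at most $e^{-t(0.08)^2/2}<0.001$.

(ii) For each string and each $y$,
$$\big|\mathbb Ee^{2\mathrm i\hat z(y)}\big|^2=\prod_j\Big(1-(1-\mu_j^2)\sin^2\tfrac2{\sqrt L}\Big)\le\exp\Big(-\tfrac34L\sin^2\tfrac2{\sqrt L}\Big).$$
The right side tends to $e^{-3}$, so each score has mean at most $0.23$ for large $L$. By Hoeffding's inequality, the key opens the lock with probability at most $e^{-t(0.07)^2/2}<0.001$. ∎

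### 3. The learning problem

Consider a tree of height $H\ge1$, with leaves at height zero. Each node at height $k\ge1$ carries two locks of length $L_k=4^kL_0$. It has one child for each choice of one of its locks and a key for that lock. An edge is *good* if its key opens its lock. A leaf is *open* if all edges between it and the root are good.

The secret consists of $S=4^H$ signs $b_i$. There are three kinds of input:

- the probes of all locks;
- a target for each $b_i$;
- a leaf input $(\ell,i)$ for each leaf $\ell$ and each $0\le i\le S$.

If $\ell$ is not open, all its inputs return $|0\rangle$. If it is open, then $(\ell,0)$ returns $|1\rangle$, and $(\ell,i)$ returns $b_i$ encoded in the computational basis.

An input is specified by $O(H^2)$ bits. Let $\mathcal D$ be uniform on the targets. Under the prior, all signs are independent and uniform.

### 4. The quantum model

Starting from the root, the model produces one key for each of the two locks at a node and visits both children. It thus reaches $2^H$ leaves. It tests them through the inputs $(\ell,0)$, reads the secret at an open leaf, and outputs $f$ exactly. It uses $O(H)$ qubits and at most
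$$\sum_{k=1}^H2^{H-k}\cdot20tL_k+2^H+4^H\le(40tL_0+2)\,4^H$$
runs. Choose the largest $H$ for which this is at most $N$, so that $4^H=\Theta(N)$.

Let $p_k$ be the probability, averaged over the prior, that no explored path from a visited node at height $k$ to a leaf is entirely good. Different locks are independent, so $p_0=0$ and $p_k\le(0.001+p_{k-1})^2$. Hence $p_H\le0.001$.

Define $\mathcal F$ as the set of experiments on which the model succeeds with probability at least $2/3$. By Markov's inequality, $\mathcal F$ has prior probability at least $0.99$.

### 5. The classical lower bound

Define the *blank* experiment by making every leaf input return $|0\rangle$.

**Lemma 7.** *Fix the secret and draw the locks uniformly. For a classical model with $T$ runs, the transcripts in the real and blank experiments are within total variation distance $T/16^H$.*

*Proof.* The two executions can be coupled to agree until an open leaf is queried. It suffices to bound the probability of this event in the blank experiment, where Lemma 4 applies.

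Given the final transcript, assign weights to the nodes. A leaf has weight equal to the number of runs made on it. A node at height $k\ge1$ has weight $\frac14L_k\sum_j\mu_j^2$, where the sum covers the signs of its two locks. Let $W(u)$ be the total weight of the subtree rooted at $u$. By Lemma 4, each run increases the expected total weight by at most one. Hence $\mathbb EW(\mathrm{root})\le T$.

Let $P(u)$ be the posterior probability that some queried leaf in this subtree is joined to $u$ by good edges. We show by induction on the height $k$ of $u$ that
$$P(u)\le16^{-k}W(u).$$
This is clear for leaves. For $k\ge1$ there are two cases.

If $\sum_j\mu_j^2>L_k/4$ at $u$, then $W(u)\ge L_k^2/16\ge16^k$, and the claim is trivial.

Otherwise, Lemma 6(ii) shows that each edge from $u$ to a child is good with posterior probability at most $1/16$. The locks at $u$ are independent of those below it under the posterior. A union bound over the children $v$ gives
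$$P(u)\le\tfrac1{16}\sum_vP(v)\le16^{-k}\sum_vW(v)\le16^{-k}W(u).$$

Taking the expectation at the root proves the lemma. ∎

*Proof of Theorem 1(b).* In the blank experiment, Lemma 4 shows that the squared posterior means of the $b_i$ have expected sum at most $\gamma^2T$. By Cauchy–Schwarz, any guesses satisfy $\frac1S\sum_i\mathbb Eb_i\hat b_i\le\sqrt{\gamma^2T/S}$ there. Lemmas 5 and 7 now imply
$$\frac14\le\sqrt{\frac{\gamma^2T}S}+\frac{2T}{16^H}.\tag{3}$$
Thus $T\ge\min\{S/(64\gamma^2),16^{H-1}\}=\Omega(\min\{N/\epsilon,N^2\})$. ∎

*Proof of Corollary 1.* Take $S=m4^H$, and let an open leaf return the secret in $4^H$ blocks of $m$ bits. Pad all other outputs with $|0\rangle$ states, and use $O=\sigma_y\otimes I$. The quantum cost is unchanged, and (3) gives $T=\Omega(\min\{mN/\epsilon,N^2\})$. ∎

*Proof of Theorem 3(b).* Let the secret be a uniform index $i_*\in\{1,\dots,16^H\}$. Store its $4H\le4^H$ bits at the open leaves. Replace the targets by $16^H$ inputs, where input $i$ returns the $+1$ eigenstate of $\sigma_y$ if $i=i_*$ and the $-1$ eigenstate otherwise. The quantum model and the definition of $\mathcal F$ are as before.

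A prediction with worst-case error below one identifies $i_*$. In the blank experiment, finding $i_*$ is unstructured search, so $T$ runs succeed with probability at most $(T+1)/16^H$. Lemma 7 gives $0.66\le(2T+1)/16^H$, and hence $T=\Omega(N^2)$. ∎

## D. An example nearly saturating the cube-root bound

### 1. The learning problem

Let $q$ and $C$ be constants depending only on $K$, fixed below. Choose a power of two $L=\Theta(\epsilon^{-2/3}\log^{1/3}(1/\epsilon))$, and put $S=\lfloor N/(CqL)\rfloor$. For small $\epsilon$ and $N\ge1/\epsilon$, we have $S=\Theta(N/L)$.

Let $U$ be the direct sum of $q$ copies of the $L\times L$ matrix with entries $(-1)^{j\cdot l}/\sqrt L$. The experiment has $S$ independent *groups*, each drawn as follows.

1. Draw a uniform sign $b$ and a standard Gaussian vector $g\in\mathbb R^{qL}$, and put $g'=bUg$.
2. Given these, draw independent signs $z_j$ and $z'_l$ with means $\frac12\sin g_j$ and $\frac12\sin g'_l$.
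3. Provide a target for $b$, and a probe of parameter $L$ for every $z_j$ and $z'_l$.

The distribution $\mathcal D$ puts half of its mass uniformly on targets and half uniformly on probes.

Standard Gaussians $g,g'$ with correlation $\kappa$ satisfy $\mathbb E\sin g\sin g'=e^{-1}\sinh\kappa$. So for $j,l$ in the same block of $U$,
$$b\,U_{jl}\,\mathbb E[z_jz'_l\mid b]\ge\frac1{4eL}.\tag{4}$$

### 2. The passive quantum model

Among $N$ inputs drawn from $\mathcal D$, a given probe is missed with probability at most $e^{-C/4}$. A group has $2q$ strings of length $L$. Except with probability $4qe^{-C/4}$, at least half of the probes of each of these strings are drawn. Assume this for the group under consideration.

For each block, assemble $2L$ qubits from one copy of each drawn probe, with $|0\rangle$ in place of each missed probe. Let $|e_j\rangle$ and $|e'_l\rangle$ be the basis states with a single 1, at the position of $z_j$ and $z'_l$ respectively. Measure the observable
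$$\sum_{j,l}U_{jl}\big(|e_j\rangle\langle e'_l|+|e'_l\rangle\langle e_j|\big),$$
whose eigenvalues are $0,\pm1$. If $P,P'$ are the sets of drawn probes, its expectation is
$$\frac2L(1-1/L)^{|P|+|P'|-1}\sum_{j\in P,\,l\in P'}U_{jl}z_jz'_l.$$

Condition on $b$ and on the inputs. The $q$ outcomes are then independent. By (4) and $(1-1/L)^{2L}\ge1/16$, each outcome times $b$ has mean at least $1/(128e)$. Let $\hat b$ be the sign of their sum. By Hoeffding's inequality we can choose $q$, and then $C$, so that overall $\Pr[\hat b\ne b]\le1/(24000K)$.

The model predicts $\gamma\hat b$ at each target and zero elsewhere. Its expected error under the prior is at most $2\gamma^2/(24000K)=\epsilon/300$. Let $\mathcal F$ be the set of experiments on which its error is at most $\epsilon$ with probability at least $2/3$. Two applications of Markov's inequality show that $\mathcal F$ has prior probability at least $0.99$.

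### 3. The classical lower bound

**Lemma 8.** *Suppose a classical model makes at most $T_0$ runs on one group and outputs $o\in[-1,1]$. With $R=T_0/L+\log L$,*
$$\mathbb E[bo]\le\gamma\sqrt{T_0}+O\big(R\sqrt{(\log L)/L}\big),$$
*where the constant depends only on $q$.*

*Proof.* The $T_0$-fold tensor powers of the two target states have trace distance at most $\gamma\sqrt{T_0}$. Fixing the target to its $b=+1$ state therefore changes $\mathbb E[bo]$ by at most $\gamma\sqrt{T_0}$. Assume this has been done.

Let $F(\nu,\nu')$ be the expected output when the probe signs are independent with means $\nu,\nu'$. It is a multilinear polynomial. For $\theta\in[-1,1]$, let $g,g'$ be jointly Gaussian standard vectors with $\mathbb Eg_jg'_l=\theta U_{jl}$. Put $\Phi(\theta)=\mathbb EF(\frac12\sin g,\frac12\sin g')$. Then
$$\mathbb E[bo]=\tfrac12\big(\Phi(1)-\Phi(-1)\big)\le\sup_{|\theta|<1}|\Phi'(\theta)|.$$
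Gaussian integration by parts gives
$$\Phi'(\theta)=\mathbb E\sum_{j,l}\tfrac14U_{jl}\cos g_j\cos g'_l\;\frac{\partial^2F}{\partial\nu_j\,\partial\nu'_l}.\tag{5}$$

Fix $g,g'$, and run the model under the product prior with means $\nu=\frac12\sin g$ and $\nu'=\frac12\sin g'$. Let $u,u'$ be the posterior means minus the prior means. Differentiating this prior, and using the posterior independence from Lemma 4, gives
$$\frac{\partial^2F}{\partial\nu_j\,\partial\nu'_l}=\frac{\mathbb E[o\,(z_j-\nu_j)(z'_l-\nu'_l)]}{(1-\nu_j^2)(1-\nu_l'^2)}=\frac{\mathbb E[o\,u_ju'_l]}{(1-\nu_j^2)(1-\nu_l'^2)}.$$
So the sum in (5) equals $L^{-1/2}\,\mathbb E[o\,u^{\mathsf T}Wu']$ for a fixed matrix $W$ with entries in $[-1,1]$.

By Lemma 4, each of the $2qL$ coordinates of $Wu'$ and $W^{\mathsf T}u$ is a martingale starting at zero. Its increments are at most 2 in absolute value, and its total conditional variance is at most $4R$. By Freedman's inequality [20], such a martingale exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(8R+4x/3))$. A union bound and integration show that, at each time, the expected largest squared coordinate is $O(R\log L)$.

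Each run changes at most one coordinate of $(u,u')$. Hence $u^{\mathsf T}Wu'$ is also a martingale, and its increment is that change times a coordinate of $Wu'$ or $W^{\mathsf T}u$. Summing the variances of the increments gives
$$\mathbb E(u^{\mathsf T}Wu')^2\le\frac{4T_0}L\,O(R\log L)=O(R^2\log L).$$
Cauchy–Schwarz and (5) complete the proof. ∎

*Proof of Theorem 2(b).* Our choice of $L$ gives $L^{3/2}/\sqrt{\log L}=\Theta(1/\epsilon)$. So for small $\epsilon$ there is an integer $T_0=\Theta(1/\epsilon)$ for which the bound in Lemma 8 is at most $1/8$.

Consider a classical model with $T$ runs, of which $T_i$ are made on group $i$. We turn it into a model for group $i$ alone. The new model samples and simulates the other groups itself. It outputs $\hat b_i$, unless more than $T_0$ runs on group $i$ are requested, in which case it stops and outputs zero. Lemma 8 gives
$$\mathbb Eb_i\hat b_i\le\tfrac18+\Pr[T_i>T_0]\le\tfrac18+\mathbb ET_i/T_0.$$
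Averaging over $i$ and applying Lemma 5, we obtain
$$T\ge\frac{ST_0}8=\Omega\Big(\frac N{L\epsilon}\Big)=\Omega\big(N(\epsilon\log(1/\epsilon))^{-1/3}\big).\qquad∎$$
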